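# How Far Beyond Linearization? The Optimal Learning Curve of an Arbitrary Target on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Tangent Kernel (NTK) has a learning curve that is known for every target: from $d^\kappa$ examples in dimension $d$, it fits the best polynomial of degree at most $\kappa$. Quadratic Taylor models and feature learning methods can do better, but their gains have been quantified one family of targets at a time.

We give a learning curve beyond kernels that needs no structural assumption on the target. Every sequence of regression problems with Gaussian inputs and bounded labels has a subsequential limit, in which the label depends on independent Gaussian features of various degrees. A recursion on this limit defines a curve $R(\kappa)$. One polynomial-time method attains the curve to any fixed accuracy, and the proof iterates a second-order kernel update. Conversely, no estimator of degree up to a small power of $d$ improves on the curve for all problems with the same limit. The recursion shows that features which are impossible to learn can lower the sample exponent of other features, producing thresholds such as $d^{43/19}$.

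## 1 Introduction

Wide neural networks that stay close to their initialization behave like kernel machines (Jacot et al., 2018). One strength of this theory is that it applies to any target. On the sphere, NTK regression with $n=d^\kappa$ examples and non-integer $\kappa$ has asymptotically the risk of the best polynomial of degree at most $\kappa$ (Ghorbani et al., 2021).

Bai and Lee (2020) showed that the second-order Taylor term of a network saves a factor of $d$ in samples on sums of ridge polynomials. They asked whether higher-order expansions, or other approximation schemes, could give a fuller theory. Larger savings have since been proved for multi-index and hierarchical targets. These results leave open the counterpart of the kernel theorem: *for an arbitrary target, what risk can be reached efficiently from $d^\kappa$ examples?*

In this paper we answer this question for Gaussian inputs, in a local minimax sense. We start from the quantity behind the gain of the quadratic model, which is the gap between the operator norm and the Frobenius norm. If some flattening of the coefficient tensor of a polynomial has large operator norm, the polynomial correlates with a product of two polynomials of lower degree. If none does, it is nearly Gaussian. Repeating this dichotomy reduces every target to a function of Gaussian features.

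Our key observation is that one should track *how noisy* the best estimate of each feature is, including estimates whose correlation with the truth tends to zero. The noise exponents obey a closed recursion, and this recursion determines the learning curve.

Our contributions are as follows.

- We attach a limit model to an arbitrary sequence of problems and define its learning curve $R(\kappa)$ (Section 3).
- We show that one estimator, *diagram regression*, attains $R(\kappa)+\varepsilon$ in polynomial time from $d^{\kappa+\delta}$ examples. It is not told the features or the link function (Section 4).
- We show that estimators of degree $d^c$ using $d^{\kappa-\delta}$ examples cannot beat $R(\kappa)$ on all problems with the same limit. We also find the curve for unlimited computation, and identify the part of any target on which the saving of a factor of $d$ is available (Section 5).

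The results are asymptotic at fixed accuracy. The estimator is not gradient descent on a standard network, and the computational lower bound is in the low-degree model.

### 1.1 Prior work

**Taylor models.** After Bai and Lee (2020), Chen et al. (2020) learned low-rank polynomials of degree $p$ from $\widetilde O(d^{\lceil p/2\rceil})$ examples using a quadratic model on random features. Nichani et al. (2022) combined the linear and quadratic terms.

**Multi-index models.** For targets that depend on boundedly many linear features, a line of work including Chen and Meka (2020) and Abbe et al. (2023) led to the generative leap exponent of Damian et al. (2025). See also Latourelle-Vigeant and Misiakiewicz (2026). Damian et al. give a spectral U-statistic and a matching low-degree bound for detection. Theirs is the closest earlier result, and our kernel update generalizes their statistic. Updating kernels by gradient outer products also appears in Radhakrishnan et al. (2024).

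**Nonlinear features.** Wang et al. (2023), Fu et al. (2024), Dandi et al. (2025, 2026) and Tabanelli et al. (2026) study the learning of hierarchical features, with sample bounds for particular features and links. Diakonikolas et al. (2026) use regularity and Gaussian comparison to learn intersections of quadratic threshold functions. We allow infinitely many features of unbounded degree, and we determine the risk when only some of them can be learned.

**Techniques.** The dichotomy above comes from the fourth moment theorem (Nualart and Peccati, 2005) and from the decompositions of Kane (2017), De and Servedio (2014) and Herry et al. (2024). Our Theorem 1 is a compactness version of these ideas. Graph polynomials as a basis for invariant estimators appear in Montanari and Wein (2022) and Kunisky et al. (2024). Our lower bound adapts the cumulant method of Schramm and Wein (2022).

## 2 Preliminaries

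**Problem setup.** A *problem* $P$ is any joint law of $x\sim N(0,I_d)$ and $y\in[-1,1]$. The risk of a predictor is $L_P(f)=\mathbb E(y-f(x))^2$. An estimator $\hat f(x)$ is a function of the test point $x$ and of $n$ independent examples $(x_i,y_i)$.

An estimator has *sample degree* at most $D$ if it is a sum of square-integrable terms, each depending on $x$ and on at most $D$ examples. This class contains all polynomials of degree $D$. For a suitable constant $D$, it contains a Taylor model of any fixed order and any width after boundedly many gradient steps on the square loss.

**Hermite expansion.** Let $\mathrm{He}_w(x)$ be the Hermite tensor of order $w$, and put $I_w(T)=\langle T,\mathrm{He}_w(x)\rangle$. Then $\|I_w(T)\|_2^2=w!\,\|\mathrm{Sym}\,T\|^2$. These functions form the $w$-th chaos $\mathcal C_w$, with orthogonal projection $\Pi_w$. The Wick product
$$I_p(S)\diamond I_q(T)=I_{p+q}(S\otimes T)$$
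is bounded and bilinear on $\mathcal C_p\times\mathcal C_q$.

We use two standard facts (Janson, 1997).

- *Hypercontractivity:* $\|f\|_p\le (p-1)^{k/2}\|f\|_2$ for $p\ge2$ and polynomials $f$ of degree $k$.
- *Product formula:* $\prod_l I_{w_l}(T_l)$ is the sum of $I(\cdot)$ applied to all contractions of $\bigotimes_l T_l$ along partial matchings that join indices of different factors.

### 2.1 Notation

Norms of tensors and matrices are Frobenius norms unless marked otherwise. A *flattening* of a symmetric tensor of order $q$ is its reshaping into a $d^e\times d^{q-e}$ matrix with $1\le e<q$. Multi-indices $a$ are finitely supported, and $|a|=\sum_i a_i$. We write $\mathrm{He}_a(t)=\prod_i\mathrm{He}_{a_i}(t_i)$, and $h^{\diamond a}$ for the Wick product containing $a_i$ copies of $h_i$. Unless specified, limits are taken as $d\to\infty$.

## 3 Reducing an arbitrary target to Gaussian features

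Call a bounded sequence $h=I_q(A)$, with $A$ symmetric, *regular* if the operator norms of all flattenings of $A$ tend to zero. For $q=1$ this is no restriction. A *feature system* is a countable family of regular sequences $h_i\in\mathcal C_{q_i}$ with $\mathbb E h_ih_l\to\mathbf 1\{i=l\}$.

A *model* $\mathfrak M$ consists of countably many independent standard Gaussians $G_i$, a degree $q_i\ge1$ for each, and a label $Y\in[-1,1]$ on the same probability space. Put $w(a)=\sum_i a_iq_i$ and
$$\mathcal G_q=\overline{\mathrm{span}}\{G_i:q_i=q\},\qquad \mathcal H_w=\overline{\mathrm{span}}\{\mathrm{He}_a(G):w(a)=w\}.$$
In a model, $\Pi_w$ denotes the projection onto $\mathcal H_w$, and $\mathrm{He}_a\diamond \mathrm{He}_b=\mathrm{He}_{a+b}$.

Let $\mathcal B_w$ be the Banach space of bounded sequences in $\mathcal C_w$ modulo null sequences, with norm $\limsup\|\cdot\|_2$. Given a feature system with degrees $q_i$, Lemma 8 shows that $\mathrm{He}_a(G)\mapsto h^{\diamond a}$ extends to isometries $\iota:\mathcal H_w\to\mathcal B_w$ that preserve Wick products. We write $P_d\to\mathfrak M$ if some feature system satisfies
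$$\Pi_w\,y^j=\iota(\Pi_w Y^j)\qquad\text{for all }j\ge1,\ w\ge0. \tag{1}$$
Thus the features account for all correlation between the label and polynomials of bounded degree. Regular sequences form a closed subspace, so convergence is unaffected by an orthonormal change of basis within each $\mathcal G_q$.

**Theorem 1 (Compactness).** *Every sequence of problems has a subsequence that converges to a model.*

### 3.1 The learning curve

We first motivate the definition. Say that an unbiased estimate of a unit tensor has *cost* $\omega$ if its squared norm is about $d^\omega$. Contract an empirical Hermite tensor from $d^\kappa$ examples with estimates of costs $\omega_1,\dots,\omega_r$, leaving $q$ indices open. The result has $d^q$ entries of variance about $d^{\sum\omega_l-\kappa}$, so its cost is $(q-\kappa+\sum\omega_l)_+$.

If no estimate of a feature of degree $q$ is available, its indices can be contracted against those of a second, independent empirical tensor. This costs $q$, shared between the two tensors. Every feature is therefore available at cost $q/2$.

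For $u_l\in\mathcal G_{p_l}$, define $\Phi_{j,q}(u_1,\dots,u_r)\in\mathcal G_q$ by
$$\langle\Phi_{j,q}(u_1,\dots,u_r),z\rangle=\mathbb E\big[Y^j\,(z\diamond u_1\diamond\cdots\diamond u_r)\big]\qquad\text{for all }z\in\mathcal G_q .$$

**Definition.** A family of closed subspaces $\mathcal F_{q,\omega}\subseteq\mathcal G_q$, increasing in $\omega\ge0$, is *$\kappa$-admissible* if it satisfies two rules.

- **(F1)** $\mathcal F_{q,\omega}=\mathcal G_q$ for $\omega\ge q/2$.
- **(F2)** For all $r\ge0$, all $j,q\ge1$ and all $u_l\in\mathcal F_{p_l,\omega_l}$,
$$\Phi_{j,q}(u_1,\dots,u_r)\in\mathcal F_{q,\,(q-\kappa+\omega_1+\dots+\omega_r)_+}.$$

Intersections of admissible families are admissible, so there is a smallest one. For this family, put
$$\mathcal S_\kappa=\bigoplus_q\mathcal F_{q,0},\qquad R(\kappa)=\mathbb E\big(Y-\mathbb E[Y\mid \mathcal S_\kappa]\big)^2. \tag{2}$$

The space $\mathcal S_\kappa$ increases with $\kappa$, so $R$ is non-increasing. If $\kappa$ is rational with denominator $N$, the smallest family changes only at points of $\Lambda=\frac1{2N}\mathbb Z_{\ge0}$. Indeed, rounding $\omega$ down to $\Lambda$ preserves admissibility.

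## 4 Attaining the curve

### 4.1 Diagram regression

We expand the estimator in the data, as a Taylor model expands the network in its weights. A *diagram* $\Gamma$ is a multigraph on $\{0,1,\dots,k\}$, with loops allowed, together with exponents $j_1,\dots,j_k\ge0$. Its feature is
$$\varphi_\Gamma(x)=\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{l=1}^k y_{i_l}^{j_l}\prod_{\{l,l'\}\in E(\Gamma)}\langle x_{i_l},x_{i_{l'}}\rangle,\qquad x_{i_0}:=x .$$
Diagrams with $k=j_1=1$ are kernel smoothers.

*Diagram regression of order $D$* uses all diagrams for which $k$, $|E(\Gamma)|$ and $\sum j_l$ are at most $D$. It computes their features from $n$ examples, fits a linear combination by least squares on $n$ further examples, and clips the output to $[-1,1]$. The number of features depends only on $D$, and the method takes $O_D(n^{D+1}+n^2d)$ arithmetic operations.

**Proposition 2 (Instance optimality).** *Let $P$ be any problem, and let $OP$ be its image under a Haar-random orthogonal transformation $O$ of the input. Let $\hat g$ be any polynomial estimator of degree at most $D$ on $n$ examples, with coefficients that may depend on $P$. Diagram regression of order $D$ satisfies*
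$$\mathbb E L_P(\hat f)\le \mathbb E_O\,\mathbb E L_{OP}(\hat g)+O_D(n^{-1/2}),$$
*where on the right $\hat g$ is trained on examples from $OP$.*

Our first main result shows that this method reaches the curve.

**Theorem 3 (Achievability).** *Suppose $P_d\to\mathfrak M$, and let $\kappa,\delta,\varepsilon>0$. For all sufficiently large constants $D$, diagram regression of order $D$ with $n\ge d^{\kappa+\delta}$ satisfies*
$$\limsup\ \mathbb E L_{P_d}(\hat f)\le R(\kappa)+\varepsilon .$$

### 4.2 A second-order kernel update

By Proposition 2, it suffices to exhibit one good invariant polynomial. Invariant polynomials cannot in general estimate individual features, which may be identifiable only up to symmetry. We therefore estimate kernels.

Assume $n/d^\kappa\to\infty$. A random $d^q\times d^q$ matrix $\hat K=K+\Xi$, with mean $K\succeq0$ and $\|K\|=O(1)$, has *degree $q$ and cost $\omega\ge0$* if
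$$\sup_{\|B\|\le1}\mathbb E\langle\Xi,B\rangle^2=o(1),\qquad \|\mathbb E\,\Xi\Xi^\top\|_{\rm op}+\|\mathbb E\,\Xi^\top\Xi\|_{\rm op}=o(d^{\omega}),\qquad \mathbb E\|\Xi\|^2=o(d^{2\omega}). \tag{3}$$
Cost zero means that the estimate is consistent. Let $T_{j,w}=\mathbb E[y^j\mathrm{He}_w(x)]$.

**Lemma 4 (Kernel calculus).**

*(a) Sums, positive multiples and the symmetrization $\hat K\mapsto \mathrm{Sym}\,\hat K\,\mathrm{Sym}$ preserve degree and cost.*

*(b) Tensor products of independent estimates add degrees and add costs.*

*(c) Let $\hat K$ have degree $p$ and cost $\omega$, and let $\omega+b/2\le\kappa$. Let $\hat M_1,\hat M_2$ be the empirical versions of $T_{j,q+p+b}$ on two fresh batches of size $\Theta(n)$, reshaped to $d^q\times d^{p+b}$. Then*
$$\hat K'=\hat M_1\,(\hat K\otimes I_{d^b})\,\hat M_2^\top \tag{4}$$
*has degree $q$ and cost $(q-\kappa+\omega+b/2)_+$.*

To interpret (4), consider the cubic model $I_q(W)\diamond I_p(U)\diamond I_b(Z)$ with $U\sim N(0,K)$ and $Z\sim N(0,I)$. At $W=0$, the gradient of its square loss on the labels $y^j$ is proportional to $\hat M(U\otimes Z)$. So (4) estimates the covariance of the gradient over a randomization of the weights, and this covariance becomes the next randomization.

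**Proof sketch of Theorem 3.** Iterating (4) reproduces (F2), except that each feature comes mixed with products of features of lower degree. We show that these products are no more expensive than the mixture, so they can be subtracted. This gives consistent kernels whose ranges cover the polynomials in $\mathcal S_\kappa$. A polynomial filter in these kernels then gives the predictor. The full proof is in Appendix C.

## 5 Optimality and sample complexity

### 5.1 A matching lower bound

**Theorem 5 (Optimality).** *For $0<\delta<\kappa$ there is $c=c(\kappa,\delta)>0$ with the following property. For every model $\mathfrak M$ there are problems $P_{d,\theta}$, $\theta\in\Theta_d$, and priors on $\Theta_d$ such that:*

*(i) $P_{d,\theta_d}\to\mathfrak M$ for every sequence $\theta_d\in\Theta_d$.*

*(ii) Every sequence of estimators with $n\le d^{\kappa-\delta}$ and sample degree at most $d^c$ satisfies*
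$$\liminf\ \mathbb E_\theta\,\mathbb E L_{P_{d,\theta}}(\hat f)\ge R(\kappa).$$

Theorems 3 and 5 match at every continuity point of $R$, hence at all but countably many exponents. The bound is on prediction error itself, so it applies even when the hidden features are easy to detect.

Particular sequences can be easier than their limit suggests. For example, $(\|x\|^2-d)/\sqrt{2d}$ is a feature of degree two that needs no learning. By Proposition 2, diagram regression exploits any such advantage that is open to invariant polynomials of bounded degree.

**Proof sketch.** We draw dense random features and choose the label probabilities to be Wick polynomials in them, up to a negligible error. The correlation of any low-degree estimator with the target is then bounded by a sum over connected graphs. Applying (F2) along a spanning tree shows that every graph contributes a negative power of $d$. The full proof is in Appendix D.

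For comparison, define
$$R_{\rm stat}(\kappa)=\mathbb E\big(Y-\mathbb E[Y\mid G_i:q_i\le\kappa]\big)^2,\qquad R_{\rm lin}(\kappa)=\mathbb EY^2-\sum_{w\le\kappa}\|\Pi_wY\|_2^2 .$$
The second is the polynomial benchmark that describes the NTK.

**Proposition 6 (Unlimited computation).** *With $R_{\rm stat}$ in place of $R$, Theorem 3 holds for a nonconvex least-squares estimator, and Theorem 5 holds without any restriction on the sample degree.*

### 5.2 Comparison with linearized and quadratic models

**Corollary 7.** *$R(\kappa)$ is at most the squared distance from $Y$ to the closed span of those $\mathrm{He}_a(G)$ that have $w(a)<2\kappa$ and involve only features with $q_i\le\kappa$. Moreover, $R_{\rm stat}\le R\le R_{\rm lin}$.*

We illustrate the results in three examples.

**Saving a factor of $d$ on any target.** For an integer $w\ge3$, let $Y_w^{\rm G}$ be the projection of $Y$ onto $\mathcal G_w$. Corollary 7 gives
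$$R(w-1)\le R_{\rm lin}(w)+\|Y^{\rm G}_w\|_2^2 .$$
Everything that the NTK learns at exponent $w$ is therefore available at exponent $w-1$, apart from the Gaussian part of the top degree. By Proposition 6, no estimator can guarantee to learn that part below exponent $w$. This extends the saving of Bai and Lee (2020) to all targets and shows where it stops.

**Multi-index models.** Suppose all $q_i=1$ and $\kappa\ge1$. Then $\mathcal S_\kappa$ is the smallest subspace $\mathcal S$ such that every Hermite polynomial in $\mathcal S^\perp$ of degree in $[1,2\kappa)$ has mean zero given $(Y,\mathcal S)$; see Appendix D.4. This recovers the exponent $\max(1,k^\star/2)$ of Damian et al. (2025), where $k^\star$ is the generative leap.

**Using a feature that cannot be learned.** Let $|\psi_k|\le1$ be a function whose first nonzero Hermite coefficient has degree $k$. Take $q_1=1$, $q_2=3$, $Y\in\{\pm1\}$ and
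$$\mathbb E[Y\mid G]=\tfrac13\big(\psi_1(G_2)+\psi_1(G_1)\psi_2(G_2)+\psi_8(G_1)\big).$$
For $2<\kappa<3$, the first term gives $G_2$ the cost $3-\kappa>0$, and (F2) cannot lower it. The second term then gives $G_1$ the cost $\omega=\min\{1/2,(7-3\kappa)_+\}$. The third allows the update $\omega\mapsto(1-\kappa+7\omega)_+$, which reaches zero exactly when $6\omega<\kappa-1$. Higher Hermite terms give weaker updates. Hence
$$R(\kappa)=1\ \text{ for }2<\kappa\le\tfrac{43}{19},\qquad R(\kappa)=1-\tfrac19\|\psi_8\|_2^2\ \text{ for }\tfrac{43}{19}<\kappa<3 .$$
So $G_1$ is learned at exponent $43/19\approx2.26$. Learning $G_2$ first would require exponent $3$, treating $G_2$ as noise would require $4$, and the NTK begins to fit $\psi_8(G_1)$ at $8$. If the first term is deleted, nothing is learned below $7/2$, although no estimator can fit that term at exponent $43/19$.

## 6 Conclusion

We determined the learning curve beyond linearization for arbitrary bounded labels on Gaussian inputs, in the local minimax and low-degree sense. Iterating one second-order kernel update attains it, and estimators of much higher order do not improve on it. Two questions remain open. One is whether gradient training of a standard deep network attains $R(\kappa)$, which would require it to use features it cannot learn. The other is whether a finer limit, sensitive to ranks that grow with $d$, gives an exact formula for each individual sequence.

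## Appendix A. Technical tools

### A.1 Wick calculus for regular features

Call a finite family $h_i=I_{q_i}(A_i)$, with $A_i$ symmetric, *$\epsilon$-regular* if all flattenings have operator norm at most $\epsilon$ and $|\mathbb Eh_ih_l-\mathbf 1\{i=l\}|\le\epsilon$.

Consider contractions of copies of the $A_i$ that never join two indices of the same copy. Call such a contraction *clean* if any two copies that share an index share all the indices of both.

**Lemma 8.** *Let the family be $\epsilon$-regular with $\epsilon\le1$. There is a constant $C$, depending only on the number and degrees of the features, such that:*

*(a) A contraction of $k$ copies that is not clean has norm at most $C^k\epsilon$.*

*(b) $\|\mathrm{He}_a(h)-h^{\diamond a}\|_2\le(Ck)^{Ck}\epsilon$ for $|a|\le k$.*

*(c) $\|h_i\|_p^2\le p\,(2+Cp^{q_i}\epsilon)$ for even $p$.*

*Proof.* (a) Two copies $A,A'$ share some indices, but not all the indices of one of them, say $A$. Their contraction is a flattening of $A$ times a reshaping of $A'$, so its norm is at most $\epsilon\|A'\|$. Merge in the other copies one at a time. By Cauchy–Schwarz, each multiplies the norm by at most its own norm.

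(b) Expand an ordinary monomial $h^b$, $|b|\le k$, by the product formula. There are at most $(Ck)^{Ck}$ terms, and those that are not clean are bounded by (a). The $q!$ ways to pair two copies of order $q$ contribute $q!\langle A_i,A_l\rangle=\mathbb Eh_ih_l$. So, up to an error $(Ck)^{Ck}\epsilon$, we obtain the Hermite expansion of the Gaussian monomial $G^b$ with each $\mathrm{He}_c(G)$ replaced by $h^{\diamond c}$. Apply this to the monomials of $\mathrm{He}_a$, whose coefficients have total absolute value at most $(Ck)^{Ck}$.

(c) Let $\Theta=\|\nabla h_i\|^2/q_i$. Gaussian integration by parts gives $\mathbb Eh_i^p=(p-1)\mathbb E[h_i^{p-2}\Theta]$. Hölder's inequality then gives $\|h_i\|_p^2\le p\|\Theta\|_{p/2}$. We have $\mathbb E\Theta=\mathbb Eh_i^2\le2$, and $\|\Theta-\mathbb E\Theta\|_2\le C\epsilon$ by the product formula and (a). Hypercontractivity finishes the proof. ∎

Since $\mathbb Eh^{\diamond a}=0$ for $a\ne0$, part (b) shows that a feature system converges in moments, and hence in law, to independent standard Gaussians. It also shows that the $h^{\diamond a}/\sqrt{a!}$ are asymptotically orthonormal.

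### A.2 Clipped least squares

**Lemma 9.** *Least squares over a class of pseudo-dimension $V\ge1$, followed by clipping to $[-1,1]$, has expected risk at most the infimal risk in the class plus $O(\sqrt{V/n})$.*

*Proof.* Clipping increases neither the empirical loss nor the pseudo-dimension. On the clipped class, the expected uniform deviation of the loss is $O(\sqrt{V/n})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). The expected minimal empirical loss is at most the risk of any fixed function in the class. Minimizing to within $1/n$ is enough. ∎

### A.3 A stable cumulant bound

**Lemma 10.** *Let $Q$ be a probability measure and let $\theta$ be random. Let $P_\theta$ have a bounded density $p_\theta\ge\eta$ with respect to $Q$. Let $\Delta_\theta\in L^2(Q)$ have mean zero and satisfy $\|p_\theta-1-\Delta_\theta\|^2\le\epsilon\eta/2$. Let $F_\theta$ take values in a Hilbert space, and assume that $\|F_\theta\|$ and $\|\Delta_\theta\|$ are bounded in $\theta$. Write $\chi_k$ for the joint cumulant tensor, over $\theta$, of $F_\theta$ and $k$ copies of $\Delta_\theta$.*

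*Every $\hat f$ of sample degree at most $D$ in $n$ examples from $P_\theta$, with values in the same Hilbert space, satisfies*
$$\mathbb E\langle F_\theta,\hat f\rangle\le \big(\mathbb E\|\hat f\|^2\big)^{1/2}\left[\Big((1+\epsilon)^n\sum_{k=0}^D\Big(\frac{2n}{\eta}\Big)^k\|\chi_k\|^2\Big)^{1/2}+\Big(\big((1+\epsilon)^n-1\big)\,\mathbb E\|F_\theta\|^2\Big)^{1/2}\right].$$

*Proof.* Let $\tilde P_\theta=(1+\Delta_\theta)Q$, a signed measure of mass one. For $\phi\in L^2(Q)$ we have $\mathrm{Var}_{P_\theta}\phi\ge\eta\,\mathrm{Var}_Q\phi$ and $(\tilde P_\theta\phi-P_\theta\phi)^2\le\frac{\epsilon\eta}2\mathrm{Var}_Q\phi$. Using $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$, we get
$$(\tilde P_\theta\phi)^2+\tfrac\eta2\mathrm{Var}_Q\phi\le(1+\epsilon)P_\theta\phi^2. \tag{5}$$

Write $\hat f=\sum_{|A|\le D}f_A$, where $f_A$ depends on the examples in $A$ and has $Q$-mean zero in each. Put
$$g_B^\theta=\sum_{A\supseteq B}\langle f_A,\Delta_\theta^{\otimes(A\setminus B)}\rangle,\qquad \bar g_B=\mathbb E_\theta\, g^\theta_B .$$
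Inequalities between positive semidefinite forms tensorize. The $n$-th tensor power of (5) and Jensen's inequality give
$$\sum_B(\eta/2)^{|B|}\|\bar g_B\|^2\le(1+\epsilon)^n\,\mathbb E\|\hat f\|^2. \tag{6}$$

The moment–cumulant identity reads $\mathbb E[F_\theta\otimes\Delta_\theta^{\otimes A}]=\sum_{B\subseteq A}\chi_{|B|}\otimes\mathbb E\Delta_\theta^{\otimes(A\setminus B)}$. Hence
$$\mathbb E_\theta\langle F_\theta,\tilde P_\theta^{\otimes n}\hat f\rangle=\sum_{|B|\le D}\langle\chi_{|B|},\bar g_B\rangle.$$
Cauchy–Schwarz and (6) bound this by the first term in the claim. Finally,
$$\int\Big(\frac{d\tilde P_\theta^{\otimes n}}{dP_\theta^{\otimes n}}-1\Big)^2dP_\theta^{\otimes n}\le(1+\epsilon)^n-1,$$
so replacing $\tilde P_\theta^{\otimes n}$ by $P_\theta^{\otimes n}$ costs at most the second term. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

We pass to subsequences countably many times and take the diagonal subsequence. We first claim that every bounded sequence $u\in\mathcal C_w$ is, along a subsequence, a limit in $\mathcal B_w$ of Wick polynomials in regular sequences. This is clear for $w\le1$, and we induct on $w$.

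**Removing products.** Call $I_w(v\otimes v')$ a *product* if $v$ and $v'$ are unit tensors of positive order. A bounded sequence is regular exactly when its largest correlation with a product tends to zero.

Set $r_0=u$. Let $g_{k+1}$ be a product that maximizes $|\langle r_k,g\rangle|$, and call the maximum $\gamma_k$. Let $r_{k+1}$ be the component of $u$ orthogonal to $g_1,\dots,g_{k+1}$. Then
$$\|r_k\|^2-\|r_{k+1}\|^2\ge\gamma_k^2/w!.$$
Pass to a subsequence on which all $\gamma_k$ and $\|r_k\|$ converge.

The distance from $g_{l+1}$ to the span of its predecessors is at least $\gamma_l/\|u\|$. So if $\lim\gamma_l>0$ for all $l<k$, then $u-r_k$ is a combination of $k$ products with bounded coefficients.

If $\lim\gamma_k=0$ for some first $k$, then $r_k$ is regular. Otherwise let $\rho=\lim_k\lim_d\|r_k\|^2$. Choose $k(d)\to\infty$ so slowly that $\|r_{k(d)}\|^2$ and $\|r_{k(d)+1}\|^2$ both tend to $\rho$. Then $r_{k(d)}$ is regular, and
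$$\lim_d\|r_k-r_{k(d)}\|^2=\lim_d\|r_k\|^2-\rho\longrightarrow0\quad\text{as }k\to\infty.$$
In both cases, $u$ is a regular sequence plus a limit of finite sums of Wick products of bounded sequences of lower degree. Apply the induction hypothesis to these countably many factors. This proves the claim.

**Constructing the model.** Apply the claim to every $\Pi_wy^j$, and arrange that all inner products among the resulting regular sequences converge. Gram–Schmidt in each degree, discarding null sequences, gives a feature system with $\Pi_wy^j\in\iota(\mathcal H_w)$.

By tightness we may assume that $(y,h_1,h_2,\dots)$ converges in law to some $(Y,G)$. Lemma 8 and uniform integrability give $\mathbb E[y^jh^{\diamond a}]\to\mathbb E[Y^j\mathrm{He}_a(G)]$. This identifies the coefficients and proves (1). ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 2

Average $\hat g$ over simultaneous orthogonal transformations of $x,x_1,\dots,x_n$ and over permutations of the examples. By Jensen's inequality, the average has expected risk on $P$ at most $\mathbb E_O\mathbb EL_{OP}(\hat g)$.

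An orthogonally invariant polynomial in vectors is a polynomial in their inner products (Weyl, 1939). The average is therefore a linear combination of diagram features of order $D$. Condition on the first $n$ examples and apply Lemma 9. ∎

### C.2 Proof of Lemma 4

Part (a) is immediate from (3). For (b), the error is $\Xi_1\otimes K_2+K_1\otimes\Xi_2+\Xi_1\otimes\Xi_2$. By independence, each second moment in (3) factorizes for each of these terms, which gives the claim.

For (c), write $\hat M_l=M+N_l$. Since $|y|\le1$, we have $\|M\|=O(1)$ and $\mathbb E\langle N_l,B\rangle^2\le\nu\|B\|^2$ with $\nu=O(1/n)=o(d^{-\kappa})$. Put $X=\hat K\otimes I$, $\tau=\omega+b/2$ and $\omega'=(q-\kappa+\tau)_+$. By (3),
$$\mathbb E\|X\|^2=O(d^{2\tau}),\qquad \|\mathbb EXX^\top\|_{\rm op}+\|\mathbb EX^\top X\|_{\rm op}=O(d^\tau).$$
The mean $K'=M(K\otimes I)M^\top$ is positive semidefinite and has bounded norm. The error is
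$$M(\Xi\otimes I)M^\top+N_1XM^\top+MXN_2^\top+N_1XN_2^\top .$$
We check (3), with cost $\omega'$, for each term.

*First term.* Reshape row $\alpha$ of $M$ into a $d^p\times d^b$ matrix $Z_\alpha$. The $(\alpha,\beta)$ entry of the term is $\langle\Xi,Z_\alpha Z_\beta^\top\rangle$. The expected squared norm is therefore $o(1)\|M\|^4$, which implies all three bounds.

*Second and third terms.* We have $\mathbb E\|XM^\top\|^2=O(d^\tau)$. Hence
$$\mathbb E\langle N_1XM^\top,B\rangle^2\le O(\nu d^\tau)\|B\|^2=o(1)\|B\|^2,\qquad \mathbb E\|N_1XM^\top\|^2=O(\nu d^{q+\tau})=o(d^{\omega'}).$$
These imply all three bounds. The third term is symmetric.

*Fourth term.* By independence,
$$\mathbb E\langle N_1XN_2^\top,B\rangle^2\le\nu^2\,\mathbb E\|X\|^2\,\|B\|^2=o(d^{2(\tau-\kappa)})\|B\|^2.$$
So the three quantities in (3) are $o(d^{2(\tau-\kappa)})$, $o(d^{q+2(\tau-\kappa)})$ and $o(d^{2(q+\tau-\kappa)})$. These suffice because $\tau\le\kappa$. ∎

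### C.3 Directions reached by the kernels

From now on $\kappa$ is rational, $n/d^\kappa\to\infty$, and costs lie in $\Lambda$. A *constructed kernel* is one obtained from the constant $1$, of degree and cost zero, by boundedly many operations of Lemma 4 on disjoint batches. It is an orthogonally equivariant polynomial of bounded degree. Independent copies are obtained from fresh batches.

Let $\mathcal E_{q,\omega}$ be the set of $U\in\mathcal H_q$ with the following property. For every $\epsilon>0$ there are a constructed kernel of degree $q$ and cost $\omega$, with mean $K$, and symmetric tensors $V$ such that
$$VV^\top\preceq K,\qquad \limsup\|I_q(V)-\iota U\|_2\le\epsilon .$$
For $U\in\mathcal H_p$, define $D_{j,q}(U)\in\mathcal H_q$ by $\langle D_{j,q}(U),W\rangle=\mathbb E[Y^j(W\diamond U)]$. Thus $\Phi_{j,q}(u_1,\dots,u_r)$ is the projection of $D_{j,q}(u_1\diamond\dots\diamond u_r)$ onto $\mathcal G_q$.

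**Lemma 11.** *Each $\mathcal E_{q,\omega}$ is a closed subspace, and $\mathcal E_{p,\omega}\diamond\mathcal E_{p',\omega'}\subseteq\mathcal E_{p+p',\omega+\omega'}$. If $U\in\mathcal E_{p,\omega}$, $Z\in\mathcal H_b$ and $\omega+b/2\le\kappa$, then*
$$D_{j,q}(U\diamond Z)\in\mathcal E_{q,(q-\kappa+\omega+b/2)_+}.$$

*Proof.* Closedness follows from the definition. For sums, use the kernel $2(\hat K_1+\hat K_2)$. For products, use the symmetrizations of $\hat K_1\otimes\hat K_2$ and $V_1\otimes V_2$.

For the last claim, write $\iota U=I_p(\bar U)$ and $\iota Z=I_b(\bar Z)$ with $\bar U,\bar Z$ symmetric, and let $M$ be as in Appendix C.2. We first show that
$$I_q\big(M(\bar U\otimes\bar Z)\big)/q!=\iota D_{j,q}(U\diamond Z). \tag{7}$$
By (1), the tensors $T_{j,q+p+b}$, $\bar U$ and $\bar Z$ are limits of combinations of symmetrized products of feature tensors. By Lemma 8(a), only clean contractions survive. So the left side lies in the closed subspace $\iota(\mathcal H_q)$. Its inner product with $\iota W$ is $\mathbb E[y^j\,\iota(W\diamond U\diamond Z)]$, which tends to $\mathbb E[Y^j(W\diamond U\diamond Z)]$. This proves (7).

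Now take $V'=M(V\otimes\bar Z)/q!$. Then $V'V'^\top\preceq C\,M(K\otimes I)M^\top$, and $I_q(V')$ is asymptotically within $C\epsilon$ of (7), with $C$ independent of $\epsilon$. Lemma 4(c) gives the cost. ∎

The space $\mathcal H_q$ is the orthogonal sum of finitely many *types*. There is one for each partition $e_1+\dots+e_s=q$, spanned by $\mathcal G_{e_1}\diamond\dots\diamond\mathcal G_{e_s}$. The next lemma controls the types with $s\ge2$.

**Lemma 12.** *Let a family $\mathcal F$ indexed by $\Lambda$ satisfy (F1), and satisfy (F2) for output degrees below $q$. Let $u_l\in\mathcal F_{p_l,\omega_l}$, and suppose $v:=\kappa-\sum\omega_l>q/2$.*

*The component of $D_{j,q}(u_1\diamond\dots\diamond u_r)$ of type $(e_1,\dots,e_s)$, $s\ge2$, lies in the closed span of $\mathcal F_{e_1,\tau_1}\diamond\dots\diamond\mathcal F_{e_s,\tau_s}$, where $\tau_l\le(e_l-v)_+$ and at most one $\tau_l$ is positive.*

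*Proof.* The component is a constant multiple of the Wick image of the Hilbert–Schmidt tensor
$$C(z_1,\dots,z_s)=\mathbb E[Y^j(z_1\diamond\dots\diamond z_s\diamond u_1\diamond\dots\diamond u_r)].$$
Let $\mathcal L_l\subseteq\mathcal G_{e_l}$ be the closed span of its fibers in mode $l$. Then $C\in\bigotimes_l\mathcal L_l$. So $\mathcal L_l$ is spanned by the vectors $\Phi_{j,e_l}(u_1,\dots,u_r,(z_i)_{i\ne l})$ with $z_i\in\mathcal L_i$.

Let $\tau_l\le e_l/2$ be the least cost with $\mathcal L_l\subseteq\mathcal F_{e_l,\tau_l}$. Since $e_l<q$, rule (F2) gives
$$\tau_l\le\Big(e_l-v+\sum_{i\ne l}\tau_i\Big)_+ .$$
Suppose two costs, say $\tau_1$ and $\tau_2$, are positive. Adding their inequalities gives $2v\le e_1+e_2+2\sum_{i>2}\tau_i\le q$, a contradiction. So at most one cost is positive, and it is at most $e_l-v$. ∎

### C.4 Proof of Theorem 3

Since $R$ is non-increasing, we may replace $\kappa$ by a rational number in $(\kappa,\kappa+\delta)$.

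**The kernels reach $\mathcal S_\kappa$.** Put $\mathcal F'_{q,\omega}=\mathcal E_{q,\omega}\cap\mathcal G_q$ for $\omega<q/2$, and $\mathcal F'_{q,\omega}=\mathcal G_q$ otherwise. We verify (F2) by induction on the output degree $q$. Let $u_l\in\mathcal F'_{p_l,\omega_l}$ and $v=\kappa-\sum\omega_l$. If $v\le q/2$, there is nothing to prove.

Otherwise, collect the inputs with $\omega_l<p_l/2$ into $U$ and the others into $Z$. Lemma 11 gives
$$D_{j,q}(u_1\diamond\dots\diamond u_r)\in\mathcal E_{q,(q-v)_+}.$$
The costs in Lemma 12 satisfy $\tau_l<e_l/2$ and $\sum\tau_l\le(q-v)_+$. So, by the product rule of Lemma 11, every component with $s\ge2$ also lies in $\mathcal E_{q,(q-v)_+}$. Subtracting these components leaves $\Phi_{j,q}(u_1,\dots,u_r)$, as required.

By minimality, $\mathcal F_{q,0}\subseteq\mathcal E_{q,0}$. Let $U_w=\Pi_w\mathbb E[Y\mid\mathcal S_\kappa]$. It is the projection of $\Pi_wY$ onto the closed span of Wick products from $\mathcal S_\kappa$. Hence $U_w\in\mathcal E_{w,0}$, and
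$$\|\Pi_wY-U_w\|^2=\|\Pi_wY\|^2-\|U_w\|^2,\qquad R(\kappa)=\mathbb EY^2-\sum_w\|U_w\|^2. \tag{8}$$

**The predictor.** Fix $w\ge1$ and $\epsilon>0$. Take $\hat K$ and $V$ for $U_w$, and a constant $\lambda\ge\|K\|_{\rm op}$. Let $T=T_{1,w}/w!$ and $B=(I-K/\lambda)^t$. Then $\|B\|_{\rm op}\le1$ and $\|BV\|^2\le\|BKB\|_{\rm op}\le\lambda/(2t)$. Therefore
$$\big\|\Pi_wy-I_w((I-B)T)\big\|_2\le\sqrt{w!}\,\|BT\|\le\|\Pi_wy-I_w(V)\|_2+\sqrt{w!\,\lambda/(2t)} .$$
For a large constant $t$, the right side has limit superior at most $\|\Pi_wY-U_w\|+2\epsilon$.

The vector $(I-B)T$ is a fixed combination of $K^lT$ for $1\le l\le t$. Estimate each by $\hat K_l\cdots\hat K_1\hat T$ with independent factors. Since the cost is zero,
$$\mathbb E\|\hat K_1\hat T-KT\|^2\le2\,\mathbb E\|\Xi\|^2\,\|\mathbb E\hat T\hat T^\top\|_{\rm op}+O(\|K\|^2/n)\to0 .$$
Each further factor preserves convergence in mean square. Call the resulting function $\hat g_w\in\mathcal C_w$, and let $\hat g_0$ be the sample mean.

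The estimator $\hat g=\sum_{w\le W}\hat g_w$ is an invariant polynomial of bounded degree, and
$$L_{P_d}(\hat g)=\mathbb Ey^2-\sum_{w\le W}\|\Pi_wy\|^2+\sum_{w\le W}\|\Pi_wy-\hat g_w\|^2 .$$
Take $W$ large and then $\epsilon$ small. By (8), $\limsup\mathbb EL_{P_d}(\hat g)\le R(\kappa)+\varepsilon$. Proposition 2 completes the proof. ∎

## Appendix D. Proofs for Section 5

### D.1 Constructing problems with a given limit

Index the features by positive integers, and split them into *known* and *hidden* ones. Write $G^\circ$ for the known features. Let $\mathcal N$ be a set of nonzero multi-indices on the hidden features such that
$$\mathbb E[\mathrm{He}_a(G)\mid Y,G^\circ]=0\qquad\text{for }a\in\mathcal N. \tag{9}$$
Assume that only finitely many members of $\mathcal N$ are supported in any given finite set. We fix an integer $m$, allow constants to depend on it, and let it grow in the last step.

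**Step 1: a finite model.** Round $Y$ to a finite grid $\mathcal Y\subset[-1,1]$ with error at most $1/m$. Let $s$ be the cell containing the known features of index at most $m$, in a finite partition into boxes of positive measure. Choose these partitions to refine as $m$ grows and to generate $\sigma(G^\circ)$. Let $t$ be the vector of hidden features of index at most $m$.

Take the conditional law of the rounded label given $(s,t)$, and mix it with the uniform law with weight $1/m$. By (9), its Hermite coefficients in $t$ vanish on $\mathcal N$.

We replace this law by trigonometric polynomials in $t$. Restrict it to a large cube, extend periodically, and take a Fejér mean. This preserves the lower bound and the normalization, and the change in Gaussian $L^2$ is arbitrarily small.

By density, there are fixed real trigonometric polynomials biorthogonal to the finitely many $\mathrm{He}_a(t)$ with $a\in\mathcal N$. Subtracting small multiples of them restores the vanishing on $\mathcal N$. These corrections are uniformly small, and they sum to zero over $\mathcal Y$ because $0\notin\mathcal N$.

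We obtain a conditional law
$$\pi(y\mid s,t)=\sum_{a\notin\mathcal N}\pi_a(y,s)\,\mathrm{He}_a(t)\ \ge\ 2\eta/|\mathcal Y|,\qquad |\pi_a|\le C^{|a|+1}/a!, \tag{10}$$
with $\eta>0$. The coefficient bound and pointwise convergence follow from $e^{i\xi\cdot t}=e^{-\|\xi\|^2/2}\sum_a(i\xi)^a\mathrm{He}_a(t)/a!$.

Make the $L^2$ change, summed over $\mathcal Y$, at most $1/m$. Let $Y^{(m)}$ be a label drawn from $\pi$. By martingale convergence, as $m\to\infty$,
$$\mathbb E[(Y^{(m)})^j\mid G]\to\mathbb E[Y^j\mid G]\ \text{ in }L^2,\qquad \mathbb E\,\mathrm{Var}(Y^{(m)}\mid s)\to\mathbb E\,\mathrm{Var}(Y\mid G^\circ). \tag{11}$$

**Step 2: the features.** Split $x=(x^\circ,x')$ into halves. Realize the known features of index at most $m$ as normalized sums of $\mathrm{He}_{q_i}$ over disjoint blocks of $x^\circ$ of size $\lfloor d/(2m)\rfloor$. Let $s(x^\circ)$ be their cell.

Realize the hidden features as $h_i=I_{q_i}(A_i)$ in the variables $x'$. Here the $A_i$ are independent isotropic Gaussian symmetric tensors with $\mathbb E\|A_i\|^2=1/q_i!$. Their flattenings have expected operator norm $O(d^{-1/2})$. By Gaussian concentration, the family is $d^{-1/4}$-regular outside an event of probability $e^{-\Omega(\sqrt d)}$. Let $\Theta_d$ be the set of $d^{-1/4}$-regular $\theta=(A_i)$, and condition the prior on $\Theta_d$.

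**Step 3: the labels.** Put $k_0=\lceil(\log d)^{2/3}\rceil$, so that $(Ck_0)^{Ck_0}=d^{o(1)}$. Define
$$\tilde P_\theta(y\mid x)=\sum_{|a|\le k_0}\pi_a(y,s(x^\circ))\,h^{\diamond a}(x'). \tag{12}$$
This sums to one over $y$ but need not be positive. The following three facts hold uniformly on $\Theta_d$.

- By Lemma 8(b) and hypercontractivity, replacing $h^{\diamond a}$ by $\mathrm{He}_a(h)$ changes (12) by at most $d^{-1/4+o(1)}$ in each fixed $L^p$. So the change exceeds $d^{-1/8}$ with superpolynomially small probability.
- Let $\rho=(\log d)^{0.6}$. By Lemma 8(c), with $p$ a small multiple of $\rho^2$, the event $\max_i|h_i|>\rho$ has probability $e^{-\Omega(\rho^2)}$. This is also superpolynomially small.
- We have $|\mathrm{He}_k(t)|\le(|t|+\sqrt k)^k$. So on $\|t\|_\infty\le\rho$, the terms of (10) with $|a|>k_0$ total at most $\sum_{k>k_0}C^k(\rho+\sqrt k)^k/k!=o(1)$.

Let $P_\theta(y\mid x)$ equal $\pi(y\mid s,h)$ on the two exceptional events, and $\tilde P_\theta(y\mid x)$ elsewhere. For large $d$ this is a conditional law, and uniformly in $x$,
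$$P_\theta(y\mid x)=\pi(y\mid s(x^\circ),h(x'))+o(1)\ \ge\ \eta/|\mathcal Y|. \tag{13}$$
Since $\|\tilde P_\theta(y\mid\cdot)\|_4\le d^{o(1)}$, Hölder's inequality shows that $\|P_\theta(y\mid\cdot)-\tilde P_\theta(y\mid\cdot)\|_2$ is superpolynomially small.

**Step 4: convergence.** By (13), $\mathbb E[y^j\mid x]$ is within $o(1)$ of a fixed bounded, almost everywhere continuous function of the features. The features converge in law and in moments. So the $L^2$ error of any fixed Hermite truncation of that function converges to its Gaussian value. With Lemma 8(b), this proves (1) for $Y^{(m)}$, uniformly on $\Theta_d$.

Now choose $m=m(d)\to\infty$ so slowly that each of the following is at most $1/m$ throughout $\Theta_d$:

- the operator norms of the flattenings of the features of index at most $m$;
- the errors in (1) for $Y^{(m)}$ and $j,w\le m$;
- the operator-norm distance from the identity of the Gram matrix of the $h^{\diamond a}/\sqrt{a!}$ in these features with $w(a)\le m$.

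By (11), the Hermite coefficients for $Y^{(m)}$ converge in norm to those for $Y$. The Gram bound transfers this convergence to the Wick polynomials. So every sequence $P_{d,\theta_d}$ converges to $\mathfrak M$. We may also require that the $o(1)$ errors in the risk bounds below, which are proved for fixed $m$ and are uniform over estimators, be at most $1/m$.

### D.2 Proof of Theorem 5

Decrease $\kappa$ slightly to a rational number with denominator $N$, keeping $\kappa-\delta$ fixed. This can only increase $R(\kappa)$. Put $c=\delta/(4N\kappa)\le1/4$.

**Costs of basis features.** The smallest admissible family is a finite flag in each $\mathcal G_q$. Choose the basis $(G_i)$ adapted to these flags. Then each $G_i$ has a cost $\omega_i\in\Lambda\cap[0,q_i/2]$ such that $G_i\in\mathcal F_{q_i,\omega_i}$ and $G_i\perp\mathcal F_{q_i,\omega}$ for $\omega<\omega_i$.

Declare $i$ known if $\omega_i=0$. The known features span $\mathcal S_\kappa$, and hidden features have $\omega_i\ge1/(2N)$. Put
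$$g_i=q_i/2-\omega_i\ge0,\qquad\omega(a)=\sum_i a_i\omega_i,\qquad g(a)=\sum_i a_ig_i .$$

Suppose $\mathbb E[Y^j\mathrm{He}_a(G)]\ne0$, and let $i$ be a hidden index with $a_i>0$. Then $G_i$ is not orthogonal to $\Phi_{j,q_i}$ of the remaining factors. By (F2), $\omega_i\le q_i-\kappa+\omega(a)-\omega_i$. Equivalently,
$$\omega(a)+2g_i\ge\kappa\qquad\text{for every hidden }i\text{ with }a_i>0. \tag{14}$$

This condition depends only on the hidden part of $a$. Let $\mathcal N$ be the set of hidden multi-indices that violate it. They all have $|a|<2N\kappa$. For $a\in\mathcal N$, the variable $\mathrm{He}_a(G)$ is orthogonal to all polynomials in $(Y,G^\circ)$. These polynomials are dense in $L^2(\sigma(Y,G^\circ))$, because the finite-dimensional marginals have exponential moments. So (9) holds, and Appendix D.1 gives problems satisfying (i).

**Reduction to cumulants.** Fix $m$. Under $Q$, let $x$ be Gaussian and let $y$ be independent and uniform on $\mathcal Y$. Apply Lemma 10 with
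$$\Delta_\theta=|\mathcal Y|\,\tilde P_\theta(y\mid x)-1,\qquad F_\theta(x)=\sum_yy\,\tilde P_\theta(y\mid x).$$
By Step 3, we may take $n\epsilon\to0$, and $F_\theta$ is within $o(1)$ in $L^2$ of the regression function $f_\theta$. We will show that, for $D=d^c$,
$$\|\chi_0\|\to\|\mathbb E[Y^{(m)}\mid s]\|_2,\qquad\sum_{1\le k\le D}(2n/\eta)^k\|\chi_k\|^2\to0. \tag{15}$$
Since $\mathbb EL(\hat f)=\mathbb Ey^2-2\mathbb E\langle f_\theta,\hat f\rangle+\mathbb E\|\hat f\|^2$, Lemma 10 then gives
$$\mathbb EL(\hat f)\ge\mathbb E\,\mathrm{Var}(Y^{(m)}\mid s)-o(1).$$
Together with (11) and the choice of $m(d)$, this proves (ii).

**Removing the conditioning.** For all $\theta$, both $\|\Delta_\theta\|$ and $\|F_\theta\|$ are at most $d\,(1+\max_i\|A_i\|)^{k_0}$. Under the Gaussian prior, $\mathbb E(1+\max_i\|A_i\|)^p\le C^p$ for $p\le d$. So moment tensors of order $l\le D+1$ have norm $e^{O(l\log d)}$.

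By Cauchy–Schwarz and the formula for cumulants in terms of moments, conditioning on $\Theta_d$ changes each $\chi_k$ by at most $e^{O(D\log d)-\Omega(\sqrt d)}$. This is negligible in (15), because $D\le d^{1/4}$. We may therefore use the unconditioned Gaussian prior.

**Connected pairings.** Expand $\chi_k$ multilinearly using (12). Each term is indexed by multi-indices $a_0,\dots,a_k$ that satisfy (14), with $a_0$ coming from $F_\theta$. For $k\ge1$, a term with some $a_v=0$ vanishes, since one argument is deterministic. For $k=0$, the term $a_0=0$ gives the limit claimed in (15). So assume all $a_v\ne0$, and put $L=\sum_v|a_v|\le(D+1)k_0$.

Regard each $v$ as a vertex with $|a_v|$ legs, one for each Gaussian factor in $A^{\otimes a_v}$. By Wick's formula, the joint cumulant of these tensors is a sum over pairings of the legs that connect all the vertices and match legs of the same feature. A pair of legs of feature $i$ contributes the tensor $\mathbb E[A_i\otimes A_i]$, of norm $O(d^{-q_i/2})$.

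There are at most $L^{L/2}$ pairings. The coefficients $\pi_{a_v}$ and the norms of the maps $I_{w(a_v)}$ contribute at most $(Ck_0)^{CL}$. So the term has norm at most
$$(Ck_0)^{CL}\,L^{L/2}\,d^{-\frac14\sum_vw(a_v)}, \tag{16}$$
and it vanishes unless a connected pairing exists.

**The spanning tree.** Fix a connected pairing and a spanning tree rooted at $0$. For $v\ge1$, let $i(v)$ be the feature on the edge from $v$ to its parent. Distinct edges use disjoint pairs of legs, so
$$\sum_{v\ge0}g(a_v)\ge2\sum_{v\ge1}g_{i(v)} .$$
Using $w(a)/2=\omega(a)+g(a)$ and then (14), we obtain
$$\frac12\sum_{v\ge0}w(a_v)\ \ge\ \omega(a_0)+\sum_{v\ge1}\big(\omega(a_v)+2g_{i(v)}\big)\ \ge\ \omega(a_0)+\sum_{v\ge1}\max\{\kappa,\omega(a_v)\}.$$
For $z\ge\kappa$ we have $z-(\kappa-\delta)\ge\delta z/\kappa$. Therefore
$$\frac12\sum_{v\ge0}w(a_v)-k(\kappa-\delta)\ \ge\ \frac\delta\kappa\sum_{v\ge0}\omega(a_v)\ \ge\ 2cL .$$

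Since $k+1\le L\le d^{c+o(1)}$, the bound (16) multiplied by $(2n/\eta)^{k/2}$ is at most $d^{-(c/2-o(1))L}$. Summing over the nonzero $a_0,\dots,a_k$ gives at most $d^{-(c/2-o(1))(k+1)}$, uniformly in $k\le D$. This proves (15). ∎

### D.3 Proof of Proposition 6

**Upper bound.** Use clipped least squares over the functions $g(p_1(x),\dots,p_D(x))$, where $g$ and the $p_l$ are polynomials with $\deg g\le D$ and $\deg p_l\le\kappa$. These functions are polynomials of bounded degree in $O_D(d^\kappa)$ parameters. The class therefore has pseudo-dimension $O_D(d^\kappa)$ (Anthony and Bartlett, 1999, Chapter 8).

For large $D$, some polynomial $g$ in at most $D$ of the features with $q_i\le\kappa$ has $\mathbb E(Y-g(G))^2\le R_{\rm stat}(\kappa)+\varepsilon$. By (1) and Lemma 8, the risk of $g(h)$ converges to $\mathbb E(Y-g(G))^2$. Apply Lemma 9.

**Lower bound.** Use Appendix D.1 with $\mathcal N=\emptyset$, declaring $i$ known if $q_i\le\kappa$. Fix $m$, and let $\theta'=(A_i')$ be a draw from the posterior given the data. The Bayes risk is $\mathbb Ey^2-\mathbb E\langle f_\theta,f_{\theta'}\rangle$.

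The inputs are independent of $\theta$, so the mutual information between $\theta$ and $\theta'$ is at most $n\log|\mathcal Y|$. Take hidden $i,l$ with $q_i=q_l$. For independent $\theta$ and $\theta'$, the event $|\langle A_i,A_l'\rangle|>\epsilon$ has probability $e^{-\Omega(\epsilon^2d^{q_i})}$. Since $n=o(d^{q_i})$, the inequality $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$ shows that its probability under the joint law tends to zero.

The two sets of hidden features are thus jointly $o(1)$-regular with probability tending to one. By Lemma 8 they are asymptotically independent Gaussians. By (13), $\mathbb E\langle f_\theta,f_{\theta'}\rangle\to\|\mathbb E[Y^{(m)}\mid s]\|_2^2$. Now (11) and the choice of $m(d)$ give the claim. ∎

### D.4 Proof of Corollary 7 and the multi-index example

Consider the component of $Y$ of type $(e_1,\dots,e_s)$, where $\sum e_l<2\kappa$ and every $e_l\le\kappa$. Choose a rational $\kappa'\le\kappa$ for which these inequalities still hold. If $s=1$, the component lies in $\mathcal S_{\kappa'}$ by (F2) with $r=0$. If $s\ge2$, Lemma 12 with $r=0$ and $v=\kappa'$ shows that it is $\mathcal S_{\kappa'}$-measurable.

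So the projection of $Y$ onto the span in the corollary is $\mathcal S_\kappa$-measurable. This proves the first claim and $R\le R_{\rm lin}$. For $q>\kappa$, neither rule assigns cost zero, so $\mathcal F_{q,0}=\{0\}$ and $R\ge R_{\rm stat}$.

Now let all $q_i=1$ and $\kappa\ge1$. Suppose $\mathcal S$ has the property stated in the example. The family equal to $\mathcal S$ for $\omega<1/2$ and to $\mathcal G_1$ otherwise is admissible, because an output of cost below $1/2$ has fewer than $2\kappa-1$ inputs of cost at least $1/2$. Hence $\mathcal S_\kappa\subseteq\mathcal S$.

Conversely, choose a rational $\kappa'\in[1,\kappa]$ with $\lceil2\kappa'\rceil=\lceil2\kappa\rceil$. Rule (F2) and Lemma 12 show that $D_{j,q}(u_1\diamond\dots\diamond u_r)$ is $\mathcal S_{\kappa'}$-measurable whenever $u_l\in\mathcal S_{\kappa'}$ and $q<2\kappa$. By density of polynomials in $(Y,\mathcal S_{\kappa'})$, the space $\mathcal S_{\kappa'}$ has the stated property. So $\mathcal S_\kappa=\mathcal S_{\kappa'}$ is the smallest subspace that has it. ∎
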